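# On counting the lifted facets of the connected subgraph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The connected subgraph polytope of a graph is the convex hull of its connected vertex sets. Its best-known facets, given by the separator and indegree inequalities, are established by lifting variables one at a time from zero. A graph on $n$ vertices offers $n!$ lifting orders. We ask how many different facets these orders produce, and how many they miss. Among graphs with $n$ vertices and independence number at most $a$, where $2\le a\le n$, the maximum number of facets lifted in this way from the seeds $x_v\le 1$ is $(\Theta(\log a))^n$. The upper bound covers every facet with integer coefficients and right-hand side one. Among all $n$-vertex graphs, the maximum number of facet-defining indegree inequalities, or equivalently of multitree orientations, is $(\Theta(\log n))^n$. In contrast, for $2\le a\le n/\log n$, the maximum total number of facets is $(\Theta(a))^n$. In particular, a connected subgraph polytope can have $n^{n-o(n)}$ facets, and lifting from these seeds then finds only an $n^{-n+o(n)}$ fraction of them.

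**Keywords:** connected subgraph polytope; sequential lifting; indegree inequalities; multitree; number of facets

## 1 Introduction

Integer programs for forest planning, districting and network biology often require the selected vertices to induce a connected subgraph. Wang, Buchanan, and Butenko [14] studied this requirement in the space of the vertex variables.

Throughout, $G=(V,E)$ is a simple graph with $n\ge1$ vertices and independence number $\alpha(G)$. A *connected set* is a nonempty $S\subseteq V$ such that $G[S]$ is connected. We write $x^S$ for the characteristic vector of $S$, and $\pi(S)=\sum_{v\in S}\pi_v$.

**Definition 1.** *The connected subgraph polytope $\mathscr P(G)$ is the convex hull of the origin and the vectors $x^S$ of the connected sets $S$.*

Two classes of valid inequalities are analyzed in [14]. If deleting $C$ separates $u$ from $v$, then one has the

$$\text{(separator inequality)}\qquad x_u+x_v-\sum_{i\in C}x_i\le 1 .$$

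If $d$ is the indegree vector of an orientation of $G$, then one has the

$$\text{(indegree inequality)}\qquad \sum_{v\in V}(1-d_v)x_v\le 1 .$$

For both classes, the proof that an inequality induces a facet adds the vertices in a suitable order and lifts each new variable. The same procedure can be run in any order.

**Definition 2.** *For an ordering $v_1,\dots,v_n$ of $V$, define recursively*

$$\pi_{v_i}=1-\max\big\{\pi(S\setminus\{v_i\}) \;\big|\; v_i\in S\subseteq\{v_1,\dots,v_i\},\ S\text{ connected}\big\}. \tag{1}$$

*The facet of $\mathscr P(G)$ induced by $\pi x\le1$ is called a lifted facet.*

Thus the seed is $x_{v_1}\le 1$, and every other variable is lifted from zero. This is the only kind of lifting considered here.

There are $n!$ orderings, and a 0/1 polytope can have nearly $n!$ facets [4]. One might therefore hope that varying the order reaches a large share of the facets of $\mathscr P(G)$. When does a new order give a new facet, and how much of the polytope is out of reach? We study the extremal form of these questions. We determine the largest number of lifted facets, up to a constant factor per vertex, and compare it with the largest number of all facets.

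### 1.1 Our contributions

Let $\iota(G)$ be the number of facets induced by indegree inequalities, and $\lambda(G)$ the number of lifted facets. Let $\varphi(G)$ be the number of facets other than the $n$ nonnegativity bounds. In Section 2, we check that $\iota(G)\le\lambda(G)\le\varphi(G)$.

In Section 3, we show that at most $(2q(1+\log\alpha(G)))^n$ facets have integer coefficients and a given right-hand side $q\ge 1$. The case $q=1$ shows that the $n!$ lifting orders produce at most $(2+2\log\alpha(G))^n$ different facets.

In Section 4, we show that the logarithm is necessary. Some graphs have $((1-o(1))\ln n/(2e))^n$ facet-defining indegree inequalities. A product construction then gives a matching lower bound on $\lambda$ for each bound $a$ on the independence number, $2\le a\le n$.

In Section 5, we prove that $\varphi(G)\le(3\alpha(G)+1)^n$. For $a\le n/\log n$, we construct $n$-vertex graphs with $\alpha(G)\le a$ and $\varphi(G)\ge(a/1000)^n$.

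The results are collected below. Here $(\Theta(f))^n$ means a quantity between $(cf)^n$ and $(Cf)^n$ for absolute constants $c,C>0$.

| Facets counted | Graphs on $n$ vertices | Maximum number |
|---|---|---|
| separator | all | $2^{\Theta(n)}$ (from [14]) |
| indegree | all | $(\Theta(\log n))^n$ |
| lifted | $\alpha\le a$, where $2\le a\le n$ | $(\Theta(\log a))^n$ |
| all | $\alpha\le a$, where $2\le a\le n/\log n$ | $(\Theta(a))^n$ |

### 1.2 Preliminaries and related work

We write $\log$ for the binary logarithm. An orientation is a *multitree orientation* if there is at most one directed $u$-$v$ walk for all vertices $u,v$, including $u=v$. In particular, it is acyclic. We use the following results.

**Lemma 1** ([14], Propositions 1 and 2, Lemmas 2, 3 and 11, Theorem 5).

1. *$\mathscr P(G)$ is full-dimensional. Apart from the nonnegativity bounds, its facet-defining inequalities have positive right-hand sides.*
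2. *A facet-defining inequality has at most $\alpha(G)$ positive coefficients.*
3. *If $\pi x\le1$ induces a facet of $\mathscr P(G-v)$, then it extends to a facet-defining inequality of $\mathscr P(G)$ by setting $\pi_v=1-\max\{\pi(S\setminus\{v\})\mid v\in S,\ S\text{ connected}\}$.*
4. *Every indegree inequality is valid. It induces a facet if and only if its orientation is a multitree orientation.*

The facet counts previously known for $\mathscr P(G)$ are exponential. Trees have $2^{n-1}+n$ facets [10], and an example in [14] has $2^{n/2-1}$ separator facets. No graph has more than $n^22^n$ separator inequalities. We know of no earlier superexponential lower bound for this polytope, and of no upper bound beyond those for arbitrary 0/1 polytopes.

Moura, Yaman, and Leus [11] introduced generalized connectivity inequalities, which include both classes above. These have integer coefficients and right-hand side one, so our upper bound applies to them. Rehfeldt, Franz, and Koch [13] gave a compact complete description of $\mathscr P(G)$ when $\alpha(G)\le3$. Sequential lifting goes back to Padberg [12], and it has long been known to miss facets of general 0/1 polytopes [15]. Our results measure the loss for $\mathscr P(G)$.

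Deciding whether a multitree orientation exists is NP-complete, by a result of Eppstein reported in [14]. Hartmann and Muluk [9] study the closely related singly connected orientations. Bucić, Janzer, and Sudakov [3] count orientations that avoid one fixed digraph, whereas multitrees avoid an infinite family.

A 0/1 polytope of dimension $n$ has $O((n-2)!)$ facets [5]. The first superexponential examples were random [2], and that approach now gives $(cn)^{n/2}$ facets [6, 7]. Recently, Castillo and Ferroni [4] constructed 0/1 polytopes with $(n-\lceil2\log n\rceil-1)!$ facets, using hypersimplices and permutohedra. Our construction in Section 5 also rests on the permutohedron. The work there lies in realizing it with connectivity constraints alone, while controlling the independence number. Our upper bound in that section refines the volume argument behind the factorial upper bounds, which is due to Bárány (see [5]).

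## 2 Basic Properties of Lifted Facets

Call $\pi\in\mathbb R^V$ *valid* if $\pi(S)\le1$ for every connected set $S$. Call a connected set *tight* if $\pi(S)=1$. A *facet vector* is a valid $\pi$ whose tight sets have characteristic vectors spanning $\mathbb R^V$. By Lemma 1, facet vectors correspond bijectively to the facets counted by $\varphi(G)$. The vector defined by (1) is an integral facet vector, and we call it *lifted* as well.

**Lemma 2.** *A valid vector is the one defined by the ordering $v_1,\dots,v_n$ if and only if each $v_i$ belongs to a tight set contained in $\{v_1,\dots,v_i\}$.*

*Proof.* Equation (1) says that the largest value of $\pi(S)$, over connected sets with $v_i\in S\subseteq\{v_1,\dots,v_i\}$, is 1. For a valid vector, this holds exactly when one of these sets is tight. □

**Lemma 3** (padding). *Adding a vertex adjacent to all others preserves $\alpha$ and does not decrease $\lambda$ or $\varphi$.*

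*Proof.* The claim about $\alpha$ is clear. Lifting the new vertex last maps distinct facet vectors to distinct facet vectors, and lifted ones to lifted ones. □

**Proposition 1.** *The number of multitree orientations of $G$ is $\iota(G)$, and $\iota(G)\le\lambda(G)\le\varphi(G)$.*

*Proof.* An acyclic orientation can be recovered from its indegree vector: find a vertex of indegree zero, orient its edges outward, delete it, update the indegrees, and repeat. Lemma 1 now gives the first claim.

Given a multitree orientation, order the vertices topologically. Let $S_v$ consist of $v$ and all vertices that can reach $v$. Every arc with its head in $S_v$ has its tail in $S_v$. The vertex $v$ has no out-neighbor in $S_v$, and each other vertex of $S_v$ has exactly one. Hence $d(S_v)=|S_v|-1$, so $S_v$ is tight for the indegree inequality. By Lemma 2, this inequality is lifted. □

## 3 Facets with a Small Right-Hand Side

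A lifted coefficient can be as small as $2-n$, so listing the coefficients is a wasteful way to describe a lifted facet. We show that a level and one further bit per vertex suffice. The proof uses the familiar observation that at most one branch at a vertex can carry more than half of the total.

**Theorem 1.** *For every graph $G$ and every integer $q\ge1$, at most*

$$\big(2q\,(1+\lfloor\log\alpha(G)\rfloor)\big)^n$$

*facets of $\mathscr P(G)$ are induced by an inequality $\pi x\le q$ with $\pi\in\mathbb Z^V$.*

*Proof.* Consider such an inequality, and let $T=\{v\mid\pi_v>0\}$. By Lemma 1, $|T|\le\alpha(G)$. Call a connected set $S$ *profitable* if $\pi(S)\ge1$.

Every vertex $v$ belongs to a profitable set. Otherwise the facet would lie in the hyperplane $x_v=0$, which is impossible because its affine hull avoids the origin. So we may define

$$\tau(v)=\min\{|S\cap T| \mid v\in S,\ S\text{ profitable}\},\qquad \ell(v)=\lfloor\log\tau(v)\rfloor .$$

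Since $1\le\tau(v)\le\alpha(G)$, the *level* $\ell(v)$ takes at most $1+\lfloor\log\alpha(G)\rfloor$ values. Next, let

$$\zeta(v)=\max\big\{\pi(U)\;\big|\; U\cup\{v\}\text{ is connected, and }\ell(u)<\ell(v)\text{ for all }u\in U\big\},$$

where $U=\emptyset$ is allowed. Put $\rho(v)=\pi_v+\zeta(v)$. We claim that

$$1-q\le\rho(v)\le q. \tag{2}$$

The upper bound follows from the validity of $\pi x\le q$.

For the lower bound, take a profitable set $S\ni v$ with $|S\cap T|=\tau(v)$. Delete from $S$ every component of $G[S\setminus\{v\}]$ that has nonpositive weight. The set stays connected and profitable, and $|S\cap T|$ does not increase. So we may suppose that every component is profitable.

At most one component contains more than $\tau(v)/2$ vertices of $T$. If there is one, its weight is at most $q$ by validity. Let $U$ be the union of the other components. Each $u\in U$ lies in a profitable set with at most $\tau(v)/2$ vertices of $T$, so $\ell(u)<\ell(v)$. Also, $U\cup\{v\}$ is connected. Therefore

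$$1\le\pi(S)\le\pi_v+\pi(U)+q\le\rho(v)+q,$$

which proves (2).

Finally, the functions $\ell$ and $\rho$ determine $\pi$. Indeed, $\zeta(v)$ depends only on $G$, on $\ell$, and on coefficients at levels below $\ell(v)$. So $\pi_v=\rho(v)-\zeta(v)$ can be recovered level by level. By (2), the integer $\rho(v)$ takes at most $2q$ values, and the bound follows. □

**Corollary 1.** *Every graph satisfies $\iota(G)\le\lambda(G)\le(2+2\log\alpha(G))^n$.*

## 4 Graphs with Many Lifted Facets

In this section, we show that Corollary 1 is sharp up to the constant in the base. We begin with indegree inequalities and then control the independence number.

### 4.1 Many indegree facets

**Theorem 2.** *For every $n\ge2$, some $n$-vertex graph has $\iota(G)\ge(\ln n/(2e^2))^n$. As $n\to\infty$, the maximum of $\iota(G)$ over $n$-vertex graphs satisfies*

$$\left((1-o(1))\frac{\ln n}{2e}\right)^n\le\max_G\iota(G)\le(2+2\log n)^n .$$

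The upper bound is Corollary 1. The lower bounds come from the next lemma. The expected number of linear extensions used in its proof appears in the work of Alon, Bollobás, Brightwell, and Janson [1].

**Lemma 4.** *Let $0<\Delta\le n/2$ and $p=\Delta/n$. The expected number of multitree orientations of the random graph $G(n,p)$ is at least $(\Delta/e)^n\exp(-e^{2\Delta})$.*

*Proof.* Each ordering of $V=\{1,\dots,n\}$ induces an orientation, in which edges point from earlier to later vertices. Let $D$ be the orientation induced by the natural order. Let $X\ge1$ be the number of orderings that induce $D$, and let $A$ be the event that $D$ is a multitree orientation.

Count each multitree orientation by dividing one unit equally among the orderings that induce it. All orderings are equivalent by symmetry, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,\iota(G)=n!\;\mathbb E\!\left[\frac{\mathbf 1_A}{X}\right]\ge n!\,\frac{\Pr(A)^2}{\mathbb E X}. \tag{3}$$

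An ordering $\sigma$ induces $D$ exactly when none of its inverted pairs is an edge. By the generating function for inversions,

$$\mathbb E X=\sum_\sigma(1-p)^{\operatorname{inv}(\sigma)}=\prod_{i=1}^n\sum_{j=0}^{i-1}(1-p)^j\le p^{-n}.$$

Since $D$ is acyclic, $A$ fails exactly when $G$ contains a cycle formed by two internally disjoint increasing paths with the same ends. Such a cycle of length $k\ge3$ is specified by its vertex set and by a division of its $k-2$ inner vertices between the two paths. So there are at most $\binom nk2^{k-2}$ candidates, and each is present with probability $p^k$.

The absence of a given cycle is a decreasing event, and decreasing events are positively correlated by Harris's inequality [8]. Using $1-y\ge e^{-2y}$ for $0\le y\le1/2$, we obtain

$$\Pr(A)\ge\exp\Big(-2\sum_{k\ge3}\binom nk2^{k-2}p^k\Big)\ge\exp\Big(-\frac12\sum_{k\ge3}\frac{(2\Delta)^k}{k!}\Big)\ge\exp\big(-e^{2\Delta}/2\big).$$

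Substitute both estimates into (3), and use $n!\,p^n\ge(\Delta/e)^n$. □

*Proof of Theorem 2.* For the first claim, take $\Delta=\frac12\ln n$ in Lemma 4. For the asymptotic lower bound, take $\Delta=\frac12\ln(n/\ln n)$, so that $e^{2\Delta}=o(n)$. □

### 4.2 Bounding the independence number

A graph with a multitree orientation has no triangle. For graphs with a small independence number, we therefore need lifted facets of another kind.

**Lemma 5.** *Let $H$ be a graph with $b$ vertices, and let $M\ge1$. There is a graph $G$ with $b(M+1)$ vertices such that $\alpha(G)\le b$ and $\lambda(G)\ge\lambda(H)^M$.*

*Proof.* The vertices of $G$ are the pairs $(v,g)$ with $v\in V(H)$ and $0\le g\le M$. For each $v$, make the vertices $(v,0),\dots,(v,M)$ a clique. For each $g\ge1$, place a copy of $H$ on the layer $V(H)\times\{g\}$. The $b$ cliques cover $G$, so $\alpha(G)\le b$.

Choose any lifted vectors $\pi^1,\dots,\pi^M$ of $H$, and set

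$$\pi_{(v,0)}=1,\qquad \pi_{(v,g)}=\pi^g_v-1\quad(g\ge1).$$

Different choices give different vectors, so it suffices to show that $\pi$ is lifted.

First, we check validity. Let $S$ be connected in $G$, and let $W$ be its projection to $V(H)$. For each $g\ge1$, take the components of the subgraph that $S$ induces in layer $g$. Regard them as subsets of $W$, and let $\mathcal C$ be the list of all of them, with repetitions. The hypergraph $(W,\mathcal C)$ is connected, so

$$|W|\le1+\sum_{C\in\mathcal C}(|C|-1).$$

A component $C$ in layer $g$ has weight $\pi^g(C)-|C|\le1-|C|$, and layer 0 contributes at most $|W|$. Hence $\pi(S)\le1$.

Now list layer 0 first, and then list each layer $g$ in an order that defines $\pi^g$. Each singleton in layer 0 is tight. If $S$ is tight for $\pi^g$, then $S\times\{0,g\}$ is tight for $\pi$. By Lemma 2, $\pi$ is lifted. □

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $2\le a\le n$,*

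$$(c\log a)^n\le\max\{\lambda(G)\mid |V(G)|=n,\ \alpha(G)\le a\}\le(2+2\log a)^n .$$

*Proof.* The upper bound is Corollary 1. For the lower bound, let $b=\lfloor\sqrt a\rfloor$ and $\beta=\ln b/(2e^2)$. Every graph has a lifted facet, so we can dispose of bounded $a$ by decreasing $c$. Thus suppose that $\beta\ge1$.

By Theorem 2 and Proposition 1, some graph $H$ on $b$ vertices has $\lambda(H)\ge\beta^b$. Apply Lemma 5 with $M=\lfloor n/b\rfloor-1$, and pad the result to $n$ vertices by Lemma 3. We have $bM\ge n-2b$ and $\beta^{2b}\le b^{2b}\le4^{b^2}\le4^n$. Therefore

$$\lambda(G)\ge\beta^{\,n-2b}\ge(\beta/4)^n .$$

Since $\beta=\Theta(\log a)$, the theorem follows. □

## 5 The Total Number of Facets

This section proves that the base $\log a$ becomes $a$ when all facets are counted.

**Theorem 4.** *Every graph satisfies $\varphi(G)\le(3\alpha(G)+1)^n$. For all integers $n\ge2$ and $1\le a\le n/\log n$, there is an $n$-vertex graph with $\alpha(G)\le a$ and $\varphi(G)\ge(a/1000)^n$.*

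### 5.1 The upper bound

We first show that a tight set contains few vertices with nonzero coefficients.

**Lemma 6.** *If $\pi$ is a facet vector and $S$ is tight, then at most $3\alpha(G)$ vertices of $S$ have nonzero coefficients.*

*Proof.* At most $\alpha(G)$ coefficients are positive. If $v\in S$ has $\pi_v<0$, then $\pi(S\setminus\{v\})>1$, so $v$ is a cut vertex of $G[S]$. It remains to show that $G[S]$ has at most $2\alpha(G)$ cut vertices.

Take a depth-first search tree of $G[S]$. Every cut vertex $v$ has a child $w(v)$ that is adjacent to no proper ancestor of $v$. The vertices $w(v)$ are distinct, and each has only one neighbor among its own ancestors. Every edge of $G[S]$ joins a vertex to one of its ancestors, so the vertices $w(v)$ induce a forest. At least half of them therefore form an independent set. □

**Lemma 7.** *Every graph satisfies $\varphi(G)\le(3\alpha(G)+1)^n$.*

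*Proof.* Fix a nonempty set $W\subseteq V$ of size $k$, and consider the facet vectors whose support is exactly $W$. For such a vector $\pi$, the characteristic vectors of the tight sets span $\mathbb R^V$. Hence we can choose $k$ tight sets whose characteristic vectors, restricted to $W$, are linearly independent. Call these restrictions $y_1,\dots,y_k$, and let

$$\Sigma_\pi=\operatorname{conv}\{0,y_1,\dots,y_k\}\subseteq\mathbb R^W .$$

This lattice simplex has volume at least $1/k!$. By Lemma 6, it lies in $\{y\ge0\mid y(W)\le3\alpha(G)\}$, which has volume $(3\alpha(G))^k/k!$.

These simplices have disjoint interiors. To see this, suppose that $y$ is interior to both $\Sigma_\pi$ and $\Sigma_{\pi'}$. Write $y=\sum_i\mu_iy_i$ with all $\mu_i>0$. Since $\pi'$ is valid and vanishes outside $W$, we have $\pi'y_i\le1$ for each $i$. Thus $\pi'y\le\sum_i\mu_i=\pi y$, and by symmetry equality holds. This forces $\pi'y_i=1$ for every $i$, so $\pi'=\pi$.

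Hence at most $(3\alpha(G))^k$ facet vectors have support $W$. Summing over $W$ gives the bound. □

### 5.2 Facets from packing problems

A *packing system* consists of three disjoint finite sets, whose members are called *terminals*, *items* and *hubs*. Let $T$ be the set of terminals. Each item $s$ has a nonempty set $T(s)\subseteq T$, and each hub has a set of items called its *menu*. A *packing* for a hub is a subset of its menu whose sets $T(s)$ are pairwise disjoint.

Give each item a weight $\omega_s\in[0,1]$, and let $\nu_h$ be the maximum weight of a packing for hub $h$. We call $\omega$ *rigid* if $\delta=0$ is the only real vector, indexed by the items, that satisfies both of the following conditions.

- **(R1)** $\delta_s=0$ whenever $\omega_s=1$.
- **(R2)** $\delta(P)=\delta(P')$ whenever $P$ and $P'$ are maximum-weight packings for the same hub.

The *graph of the system* has a vertex for each terminal, item and hub, and one further vertex $r$. Its edges are as follows.

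- Each terminal $t$ forms a clique with the items $s$ such that $t\in T(s)$.
- The vertex $r$ forms a clique with the hubs.
- Each hub is adjacent to the items on its menu.

The cliques cover all vertices, so the independence number is at most $|T|+1$.

**Lemma 8.** *If $\omega$ is rigid, then*

$$\pi_r=1,\qquad\pi_t=1,\qquad\pi_s=\omega_s-|T(s)|,\qquad\pi_h=-\nu_h,$$

*for terminals $t$, items $s$ and hubs $h$, defines a facet vector of the graph of the system.*

*Proof.* We first prove validity. Let $S$ be connected. Single vertices have weight at most 1, so suppose that $|S|\ge2$. We may also suppose that $T(s)\subseteq S$ for every item $s\in S$, because adding these terminals preserves connectivity and does not decrease the weight.

Consider a component $C$ of the subgraph induced by the items and terminals of $S$. It consists of some items and the union of their terminal sets. Starting from any item $s_1\in C$, we can list its items as $s_1,\dots,s_j$ so that each $T(s_i)$ with $i\ge2$ meets an earlier set. Each such item brings at most $|T(s_i)|-1$ new terminals. Therefore

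$$\pi(C)\le\omega_{s_1}+\sum_{i=2}^{j}(\omega_{s_i}-1)\le\omega_{s_1}. \tag{4}$$

If $S$ contains no hub, then $S$ is a single such component, and $\pi(S)\le1$.

Otherwise, each component $C$ contains an item $s_C$ that is adjacent to a hub $h_C\in S$. Items in different components are nonadjacent, so their terminal sets are disjoint. Thus, for each hub $h\in S$, the items $s_C$ with $h_C=h$ form a packing for $h$. Applying (4) with $s_1=s_C$ gives

$$\pi(S)\le1-\sum_{\text{hubs }h\in S}\nu_h+\sum_C\omega_{s_C}\le1 .$$

Now let $\xi$ be a vector with $\xi(S)=0$ for every tight set $S$. We must show that $\xi=0$. The singletons $\{r\}$ and $\{t\}$ are tight, so $\xi$ vanishes at $r$ and at the terminals. If $\omega_s=1$, then $\{s\}\cup T(s)$ is tight, so $\xi_s=0$. If $P$ is a maximum-weight packing for $h$, then

$$\{r,h\}\cup P\cup\bigcup_{s\in P}T(s)$$

is tight, so $\xi(P)=-\xi_h$. Hence the restriction of $\xi$ to the items satisfies (R1) and (R2), and it vanishes by rigidity. It follows that $\xi_h=0$ for every hub as well. □

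### 5.3 A system with many rigid weights

We next build a system in which each of $M$ groups of items can carry an arbitrary permutation of $N$ weights. All groups share one circuit that counts their unused items. The circuit is encoded in the standard way, with one item for each local assignment of a gate.

**Lemma 9.** *Let $K=2^k$ with $k\ge2$, and let $M\ge1$. There is a graph with at most $(M+17)K$ vertices, independence number at most $4K$, and at least $((K-1)!)^M$ facet vectors.*

*Proof.* Put $N=K-1$ and $\varepsilon=1/\binom{N+1}2$.

**The circuit.** A *full adder* reads three wires of the same place value $2^j$. It writes the two binary digits of their sum on two new wires, of place values $2^j$ and $2^{j+1}$.

Start with $N$ *input wires* of place value 1, numbered $1,\dots,N$. For $j=0,\dots,k-2$ in turn, attach adders to unread wires of place value $2^j$ until only one such wire is unread. Stage $j$ starts with $2^{k-j}-1$ wires of this place value and uses $2^{k-j-1}-1$ adders. In total, there are $F=N-k$ adders and $N+2F$ wires.

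The $k$ unread wires are the *output wires*, and none of them is an input wire. When the circuit is evaluated, they carry the binary digits of the number of ones in the input.

**The system.** The terminals are the wires, the adders, and one more terminal $z$. Fix permutations $\sigma_0,\sigma_1,\dots,\sigma_M$ of $\{1,\dots,N\}$, with $\sigma_0$ the identity. There are four kinds of items.

1. Each adder has eight *adder items*, one for each assignment of bits to the wires that it reads. The terminal set consists of the adder, the wires that it reads as 1, and the wires on which it then writes 0. The weight is 1.
2. For $1\le m\le N$, the *output item* $u_m$ has weight $\varepsilon\binom{m+1}2$. Its terminal set consists of $z$ and the output wires that correspond to the ones in the binary expansion of $m$.
3. For $0\le g\le M$ and $1\le i\le N$, the *input item* $v_{g,i}$ has weight $\varepsilon\sigma_g(i)$. Its only terminal is input wire $i$.
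4. For $2\le m\le N$, the item $c_m$ has weight $\varepsilon m$, and its terminal set is all of $T$.

For each $0\le g\le M$, there is a hub $h_g$ whose menu consists of all adder items, all output items, and $v_{g,1},\dots,v_{g,N}$. For each $2\le m\le N$, there are two more hubs, with menus

$$\{c_m,\ v_{0,m}\}\qquad\text{and}\qquad\{c_m,\ v_{0,m-1},\ u_1\}. \tag{5}$$

All weights lie in $[0,1]$, and only the weights depend on the permutations.

There are $4N-3k+1$ terminals, $8F+N+(M+1)N+(N-1)$ items, and $M+2N-1$ hubs. So the graph of the system has $17N-11k+MK\le(M+17)K$ vertices, and its independence number is at most $4K$.

By Lemma 8, it now suffices to show that $\omega$ is rigid for all $(N!)^M$ choices of $\sigma_1,\dots,\sigma_M$.

**Claim 1: every packing for $h_g$ has weight at most $F+1$.** A packing contains at most one item per adder and at most one output item. Its output item weighs at most 1, and its input items weigh at most 1 in total. So the claim holds if some adder has no item in the packing.

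Suppose that every adder has one. Let $J$ be the set of indices $i$ for which $v_{g,i}$ is not in the packing. Let $m$ be the index of the output item, with $m=0$ if there is none.

Give each wire a *written* bit and a *read* bit. Input wire $i$ has written bit 1 exactly when $i\in J$. The read bits of the output wires are the digits of $m$. All other bits are specified by the chosen adder items.

A wire with written bit 0 and read bit 1 would belong to the terminal sets of two chosen items. Hence the read bit of a wire never exceeds its written bit. Each adder preserves the sum of bits times place values, so $m\le|J|$. It follows that $\sum_{i\in J}\sigma_g(i)\ge\binom{m+1}2$, and the packing has weight

$$F+1-\varepsilon\sum_{i\in J}\sigma_g(i)+\varepsilon\binom{m+1}2\le F+1 .$$

**Claim 2: for each $0\le m\le N$, some maximum-weight packing $P_{g,m}$ for $h_g$ consists of $F$ adder items, the items $v_{g,i}$ with $\sigma_g(i)>m$, and the item $u_m$ if $m\ge1$.** Evaluate the circuit with a 1 on input wire $i$ exactly when $\sigma_g(i)\le m$. Take the adder items that describe this evaluation, together with the stated input and output items.

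A wire that carries 0 is used only by the item that writes it. A wire that carries 1 is used only by the item that reads it. So this is a packing. Its weight is $F+1$, which is maximum by Claim 1.

**Claim 3: $\omega$ is rigid.** Let $\delta$ satisfy (R1) and (R2), and put $\delta_{u_0}=0$. By (R1), $\delta$ vanishes on the adder items and on $u_N$. Applying (R2) to $P_{g,m-1}$ and $P_{g,m}$ gives

$$\delta_{v_{g,i}}=\delta_{u_m}-\delta_{u_{m-1}}\qquad\text{whenever }\sigma_g(i)=m. \tag{6}$$

For the first hub in (5), both $\{c_m\}$ and $\{v_{0,m}\}$ are maximum-weight packings. For the second, both $\{c_m\}$ and $\{v_{0,m-1},u_1\}$ are. Therefore

$$\delta_{v_{0,m}}=\delta_{c_m}=\delta_{v_{0,m-1}}+\delta_{u_1}\qquad(2\le m\le N). \tag{7}$$

By (6), $\delta_{v_{0,1}}=\delta_{u_1}$. Then (7) gives $\delta_{v_{0,m}}=m\,\delta_{u_1}$, and (6) gives $\delta_{u_m}=\binom{m+1}2\delta_{u_1}$. Since $\delta_{u_N}=0$, all these values are zero. Equations (6) and (7) now show that $\delta$ vanishes on the remaining items. □

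*Proof of Theorem 4.* The upper bound is Lemma 7. The lower bound is trivial for $a\le1000$, so suppose that $a>1000$.

Choose a power of two $K$ with $a/8<K\le a/4$, and let $M=\lfloor n/K\rfloor-17$. Since $n/K\ge4\log n$, we have $M\ge1$. Pad the graph of Lemma 9 to $n$ vertices by Lemma 3. Its independence number is at most $4K\le a$.

We have $(K-1)!\ge(K/e)^K/K\ge(K/(2e))^K$, as well as $KM\ge n-18K$ and $K\log K\le n/4$. Hence

$$\varphi(G)\ge\Big(\frac K{2e}\Big)^{n-18K}\ge\Big(\frac K{2e}\Big)^n2^{-9n/2}\ge\Big(\frac a{16e\cdot2^{9/2}}\Big)^n\ge\Big(\frac a{1000}\Big)^n. \qquad\square$$

### 5.4 The share of facets that lifting finds

**Corollary 2.** *For integers $2\le a\le n/\log n$, there is an $n$-vertex graph $G$ with $\alpha(G)\le a$ that has the following properties.*

1. *$\lambda(G)/\varphi(G)\le\big(2000(1+\log a)/a\big)^n$.*
2. *At most $2^{-n}\varphi(G)$ facets are induced by inequalities with integer coefficients and a positive right-hand side of at most $Q=a/(8000(1+\log a))$.*

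*For $a=\lfloor n/\log n\rfloor$ and $n\to\infty$, this graph has $n^{n-o(n)}$ facets, of which an $n^{-n+o(n)}$ fraction are lifted.*

*Proof.* Take the graph of Theorem 4. The first property follows from Corollary 1.

A facet-defining inequality with integer coefficients has an integer right-hand side. Summing Theorem 1 over $1\le q\le Q$ gives at most $Q(a/4000)^n$ facets. Since $Q\le2^n$ and $\varphi(G)\ge(a/1000)^n$, the second property follows.

The last statement follows from the first property and the two bounds of Theorem 4. □

## 6 Conclusion

Lifting variables one at a time from zero, starting at $x_v\le1$, gives at most $(2+2\log\alpha(G))^n$ facets of $\mathscr P(G)$. This bound is sharp up to the constant in the base. Over all $n$-vertex graphs, the indegree inequalities already attain the same growth rate. No class of inequalities with integer coefficients and right-hand side one can exceed that rate. Yet the polytope can have $n^{n-o(n)}$ facets, and in our examples almost all of them need a right-hand side of order at least $n/\log^2n$.

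Two questions remain open. First, Theorem 4 is sharp up to the constant in the base only for $a\le n/\log n$. For unrestricted graphs, it places the maximum number of facets between $(cn/\log n)^n$ and $(Cn)^n$, and we do not know which is closer to the truth. Second, the constants in Theorem 2 do not match. It would be interesting to know whether $(\max_G\iota(G))^{1/n}/\ln n$ converges, and to find explicit graphs with $(\Omega(\log n))^n$ multitree orientations.
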